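\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}^{n-1}}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{\bf The liquid drop problem with slowly decaying repulsion:
  A quantitative result in all dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent We consider the sum of the perimeter and the Riesz energy
  with kernel $|x-y|^{-\alpha}$ among subsets of $\RR^n$ of prescribed
  volume. Muratov and Zaleski classified its minimizers for $n=2$ and
  $\alpha\le 0.034$. We obtain the classification for every $n\ge2$ and
  every $\alpha\le 1/6$: the ball is the only minimizer up to the volume
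  at which it pays to split it into two equal balls, and beyond this
  volume the infimum is not attained. The main tool is an estimate of
  the Riesz energy with kernel $|x-y|^{-1}$ in terms of the
  isoperimetric deficit, with an explicit constant that does not
  deteriorate with the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $n\ge2$ and $0<\alpha<n$. The subject of this paper is the energy
\begin{equation}\label{E}
  E(F)=P(F)+V(F),\qquad V(F):=\int_F\int_F\frac{dx\,dy}{|x-y|^\alpha},
\end{equation}
where $P$ is De Giorgi's perimeter. It is to be minimized over
measurable sets $F\subset\RR^n$ of given mass $|F|=m$. Sets that differ
by a null set are identified.

For $n=3$ and $\alpha=1$ this is Gamow's model of the nucleus. The ball
is the best set for $P$ and the worst one for $V$, and the relative
weight of $V$ grows with $m$. Let $\omega_n$ be the volume of the unit
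ball. Two infinitely distant balls of mass $m/2$ have less energy than
one ball of mass $m$ exactly when $m$ exceeds
\begin{equation}\label{mc1}
  m_{c1}:=\omega_n\left(
    \frac{(2^{1/n}-1)\,\Gamma\!\left(n+1-\frac\alpha2\right)
      \Gamma\!\left(\frac{n-\alpha}{2}+1\right)}
    {\pi^{n/2}\,(1-2^{-1+\alpha/n})\,\Gamma(n-\alpha)}
  \right)^{\frac{n}{n+1-\alpha}}.
\end{equation}
Choksi and Peletier \cite{choksi11} conjectured for Gamow's model that
balls minimize for $m\le m_{c1}$ and that nothing does for $m>m_{c1}$.
Frank \cite{frank23} asked for which pairs $(n,\alpha)$ this
classification is correct. For all pairs, Frank and Nam \cite{fn21}
showed that a minimizer exists when $m\le m_{c1}$.

The first complete answers concerned slowly decaying kernels. Kn\"upfer
and Muratov \cite{km1} proved the classification for $n=2$ and
sufficiently small $\alpha$, and Muratov and Zaleski \cite{mz15} showed
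that $\alpha\le0.034$ is small enough. Bonacini and Cristoferi
\cite{bc14} proved in every dimension that for small $\alpha$ minimizers
exist precisely on an interval of masses and are balls. Their bound on
$\alpha$ depends on $n$ and is not explicit.

Several cases in low dimensions were settled in 2026. Chodosh and
Gianocca \cite{cg26} proved the original conjecture. Their theorem was
extended to $\alpha$ near $1$ by Gao and Zhang \cite{gz26a}, and to all
$\alpha\in(0,3)$ by Deng and Luo \cite{dl26}, in both cases for $n=3$.
The pair $(n,\alpha)=(2,1)$ was treated by Luo and Wei \cite{lw26} (see
also \cite{cryst26}), and the pair $(4,2)$ by Gao and Zhang
\cite{gz26b}. Each of these proofs is tied to its dimension, and none of
the works quoted so far provides a specific exponent for which the
classification holds when $n\ge5$. Our main result gives one explicit
interval of exponents that serves all dimensions at once.

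\begin{thm}\label{t:main}
  Let $n\ge2$ and $0<\alpha\le\frac16$. If $m\le m_{c1}$, the minimizers
  of $E$ with mass $m$ are exactly the balls of volume $m$. If
  $m>m_{c1}$, there is no minimizer.
\end{thm}

For $n=2$ this contains the theorem of \cite{mz15}, and for $n=3$ it is
covered by \cite{dl26}. Its main content lies in the dimensions $n\ge4$.
We do not claim that $\frac16$ is optimal, and our proof of the full
classification does not reach $\alpha=1$. Up to that exponent it does
give a fixed fraction of the conjectured range of masses.

\begin{thm}\label{t:second}
  Let $0<\alpha\le1$. Suppose that $n\ge3$ and $m\le\frac14m_{c1}$, or
  that $n=2$ and $m\le\frac15m_{c1}$. Then the minimizers of $E$ with
  mass $m$ are exactly the balls of volume $m$.
\end{thm}

The approach of \cite{km1,mz15} is to show that a minimizer is convex
and close to a disk, and then to perturb. We make no use of closeness to
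a ball. Instead, we first bound the Riesz deficit for the exponent $1$
by the isoperimetric deficit, for arbitrary sets. This exponent is
special because its energy is the mean square of the areas of hyperplane
sections. We write the perimeter as a rotational average of suitable
anisotropic perimeters, and treat each of them by the first step of the
Knothe--Gromov proof of the isoperimetric inequality (see \cite{fmp10}).

To pass from the exponent $1$ to a small exponent we use the
distribution of the distance between two points of the set. This way of
comparing Riesz deficits also appears in \cite{dl26}, and sections by
lines are used in \cite{lw26}. Short distances are handled by
rearrangement. For long distances we derive a differential inequality
from the cutting argument of \cite{km2,fkn16}. We cut along spheres
centered at the points of the minimizer, which avoids the factor of
order $\sqrt n$ that is lost in averaging over planar cuts. Regularity
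theory is not needed for $n\ge3$.

Sec.~\ref{sec:preliminaries} fixes the scaling and collects known facts.
The estimates for arbitrary sets are proved in Sec.~\ref{sec:bound}.
Sec.~\ref{sec:spread} bounds the spread of a minimizer, and
Sec.~\ref{sec:shape} compares a minimizer with the ball. The two
theorems are deduced in Sec.~\ref{sec:results}.

\section{Preliminaries}\label{sec:preliminaries}

Let $B$ be the unit ball and let $\theta:=1-1/n$. For $0<s<n$ put
\[
  M_s(F):=\frac1{\omega_n^2}\int_F\int_F\frac{dx\,dy}{|x-y|^s},\qquad
  E_\eps(F):=\frac{P(F)}{\omega_n}+\eps M_\alpha(F).
\]
If $m=\omega_nR^n$, then $E(RF)=\omega_nR^{n-1}E_\eps(F)$ with
\begin{equation}\label{eps}
  \eps=\omega_n\,(m/\omega_n)^{(n+1-\alpha)/n}.
\end{equation}
We may therefore minimize $E_\eps$ among sets of volume $\omega_n$, and
``minimizer of $E_\eps$'' always refers to this constraint. For such
sets we write
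\[
  D(F):=\frac{P(F)}{n\omega_n}-1,\qquad \Delta_s(F):=M_s(B)-M_s(F).
\]
By the isoperimetric inequality $D(F)\ge0$, with equality only for
balls. Moreover,
\begin{equation}\label{diff}
  E_\eps(F)-E_\eps(B)=nD(F)-\eps\Delta_\alpha(F).
\end{equation}

Angular brackets $\langle\cdot\rangle_F$ denote the mean over
independent, uniformly distributed points $x,y,\dots$ of $F$. Let
\[
  G_F(r):=\langle \mathbf 1_{\{|x-y|>r\}}\rangle_F .
\]
This function is locally Lipschitz and nonincreasing. It satisfies
$1-G_F(r)\le r^n$, and $G_B=0$ on $[2,\infty)$. Riesz's rearrangement
inequality \cite[Theorem 3.7]{ll01} for the kernel
$\mathbf 1_{\{|x-y|<r\}}$ says that $G_F\ge G_B$. By Fubini's theorem,
\begin{equation}\label{layer}
  M_s(F)=s\int_0^\infty\frac{1-G_F(r)}{r^{1+s}}\,dr,\qquad
  \Delta_s(F)=s\int_0^\infty\frac{G_F(r)-G_B(r)}{r^{1+s}}\,dr\ge0 .
\end{equation}

\begin{lem}[Energy of the ball]\label{l:ball}
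  For $0<s<n$ we have
  \begin{equation}\label{MB}
    \left(\frac{n+2}{2n}\right)^{s/2}\le M_s(B)
    =\frac{n\,\Gamma(n-s)\,\Gamma(\frac n2+1)}
    {\Gamma(n+1-\frac s2)\,\Gamma(\frac{n-s}2+1)}\le\frac n{n-s}.
  \end{equation}
  In addition, $M_s(B)\ge e^{s/4}$ if $n=2$, and $M_s(B)\ge1$ if $n=3$.
\end{lem}

\begin{proof}
  Let $v(x):=\int_B|x-y|^{-s}dy$ and $|\xi|=1$. Differentiating the
  Riesz energy of a ball in its radius gives
  $(2n-s)\omega_nM_s(B)=2nv(\xi)$. Polar coordinates at $\xi$ give
  $(n-s)v(\xi)=\int_{S^{n-1}}(2\xi\cdot\zeta)_+^{n-s}d\zeta$. This is a
  Beta integral, and the formula follows. The upper bound is
  $v\le v(0)$. The lower bound is Jensen's inequality with
  $\langle|x-y|^2\rangle_B=2n/(n+2)$. Finally, $\ln M_s(B)$ is convex in
  $s$ and vanishes at $s=0$. Its derivative there is $\frac14$ for $n=2$
  and $\frac34-\ln2>0$ for $n=3$.
\end{proof}

If $\Omega$ is a minimizer of $E_\eps$ and
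$|F_1|+\dots+|F_k|=\omega_n$, then
\begin{equation}\label{subadd}
  E_\eps(\Omega)\le E_\eps(F_1)+\dots+E_\eps(F_k).
\end{equation}
Indeed, when the $F_i$ are translated apart, their overlaps and mutual
interactions tend to zero, and dilations tending to the identity restore
the volume of their union. For $k$ equal balls, \eqref{subadd} reads
\begin{equation}\label{kballs}
  n\big(1+D(\Omega)\big)+\eps M_\alpha(\Omega)
  \le nk^{1/n}+\eps k^{-1+\alpha/n}M_\alpha(B).
\end{equation}
The right-hand sides for $k=1$ and $k=2$ agree when $\eps$ equals
\begin{equation}\label{epsc}
  \eps_c:=\frac{\lambda}{M_\alpha(B)},\qquad
  \lambda:=\frac{n(2^{1/n}-1)}{1-2^{-1+\alpha/n}} .
\end{equation}
Under \eqref{eps} this value corresponds to $m_{c1}$. Note that
$\lambda$ decreases in $n$ and increases in $\alpha$.

We use two results about minimizers from the literature.

\begin{prop}[\cite{fn21}, Theorem 1]\label{p:exist}
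  For $n\ge2$, $0<\alpha<n$ and $0<\eps\le\eps_c$ there is a minimizer
  of $E_\eps$.
\end{prop}

\begin{prop}[\cite{km1,km2}; see \cite{mz15}, Sec.~2]\label{p:diam}
  For $n=2$, every minimizer $\Omega$ of $E_\eps$ is a bounded connected
  open set with $C^1$ boundary. In particular,
  $\operatorname{diam}\Omega\le\frac12P(\Omega)$.
\end{prop}

\section{Lower bounds for the non-local energy}\label{sec:bound}

In this section $F$ is any set of finite perimeter with $|F|=\omega_n$,
and $\nu$ is the outer normal on its reduced boundary $\partial^*F$. For
$\xi\in S^{n-1}$ and $t\in\RR$ let $F_t:=F\cap\{x\cdot\xi=t\}$. We
define the area $A$ and the equivalent radius $\rho$ of this section by
\[
  A(t):=\HH(F_t)=\omega_{n-1}\rho(t)^{n-1}.
\]
We have $A\le\frac12P(F)$ almost everywhere. Inside integrals over $F$
or $\partial^*F$, functions of $t$ are evaluated at $t=x\cdot\xi$. The
mean over $\xi\in S^{n-1}$ is denoted by $\Av$, and
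$\sigma(s):=\sqrt{1-s^2}$.

Almost every $F_t$ has finite perimeter $P_{n-1}(F_t)$ in its
hyperplane. For Borel functions $f\ge0$, the coarea formula on
$\partial^*F$ \cite[Chapter 18]{maggi} and the isoperimetric inequality
in $\RR^{n-1}$ give
\begin{equation}\label{coarea}
  \int_{\partial^*F}f\,\sigma(\nu\cdot\xi)\,d\HH
  =\int_\RR f(t)P_{n-1}(F_t)\,dt
  \ge(n-1)\,\omega_n\langle f/\rho\rangle_F .
\end{equation}
For $n=2$ the last step only uses that a set of positive finite length
has perimeter at least $2$. The next identity is a case of the
Blaschke--Petkantschin formula.

\begin{lem}[Sections]\label{l:BP}
  We have $\Av\langle\rho^{n-1}\rangle_F=\theta M_1(F)$.
\end{lem}

\begin{proof}
  Let $\gamma_\delta$ be the centered Gaussian density on $\RR$ with
  variance $\delta^2$. The integral
  \[
    \int_F\int_F\gamma_\delta\big((x-y)\cdot\xi\big)\,dx\,dy
    =\int_\RR A\,(\gamma_\delta*A)\,dt
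  \]
  is bounded uniformly in $\xi$ and $\delta$, and tends to $\int A^2dt$
  as $\delta\to0$. A coordinate of $\xi$ has density
  $\kappa(1-s^2)^{(n-3)/2}$, where $\kappa=\theta\omega_{n-1}/\omega_n$.
  Hence $|z|\Av\gamma_\delta(z\cdot\xi)$ is bounded uniformly in $z\ne0$
  and $\delta$, and tends to $\kappa$. By dominated convergence,
  $\Av\int A^2dt=\kappa\omega_n^2M_1(F)$. It remains to note that
  $\int A^2dt=\omega_{n-1}\omega_n\langle\rho^{n-1}\rangle_F$.
\end{proof}

Our first bound is not sharp for the ball, but it remains useful when
the perimeter is large.

\begin{lem}[Rough bound]\label{l:rough}
  We have $\theta M_1(F)\ge e^{-1/2}\big(1+D(F)\big)^{1-n}$.
\end{lem}

\begin{proof}
  Take $f=1$ in \eqref{coarea} and average over $\xi$. Since
  $\Av\sigma(\nu\cdot\xi)\le\sqrt\theta$, Jensen's inequality and Lemma
  \ref{l:BP} give
  \[
    1+D(F)\ge\sqrt\theta\,\Av\langle1/\rho\rangle_F
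    \ge\sqrt\theta\,\big(\theta M_1(F)\big)^{-1/(n-1)} .
  \]
  Now use $\theta^{n-1}\ge1/e$.
\end{proof}

To obtain equality for the ball, we replace the weight $\sigma$ by a
different surface tension. This leads to the main estimate of the
section.

\begin{prop}[Comparison of deficits]\label{p:deficit}
  We have $\Delta_1(F)\le C_n\,nD(F)$, where
  \begin{equation}\label{Cn}
    C_n:=1+\frac{2n-1}{n-1}\left(\frac1{n-1}-\frac{M_1(B)}n\right).
  \end{equation}
\end{prop}

\begin{proof}
  For $s\in[-1,1]$ define
  \[
    a(s):=\sigma(s)-\frac{\sigma(s)^n}{n},\qquad
    b(s):=\int_0^s\big(1-\sigma(u)^{n-1}\big)\,du,\qquad
    \phi(s):=a(s)\sigma(s)+b(s)s .
  \]
  For $|\tau|<1$ we have
  \[
    \frac{d}{d\tau}\big(a(\tau)\sigma(s)+b(\tau)s\big)
    =\frac{1-\sigma(\tau)^{n-1}}{\sigma(\tau)}
    \big(s\sigma(\tau)-\tau\sigma(s)\big),
  \]
  and the last factor has the sign of $s-\tau$. Therefore
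  \begin{equation}\label{support}
    \phi(s)\ge a(\tau)\sigma(s)+b(\tau)s
    \qquad\text{for all }s,\tau\in[-1,1].
  \end{equation}

  Fix $\xi$, and define $\tau=\tau(t)\in[-1,1]$ by
  \[
    |F\cap\{x\cdot\xi<t\}|=|B\cap\{x\cdot\xi<\tau\}| .
  \]
  This function is a composition of two nondecreasing absolutely
  continuous functions, so it is absolutely continuous. At almost every
  point of $F$ we have $\rho>0$, $|\tau|<1$ and $\tau'=w^{n-1}$, where
  $w:=\rho/\sigma(\tau)$. The distribution of $\tau$ on $F$ is that of
  $x\cdot\xi$ on $B$. Hence Lemma \ref{l:BP}, applied to $B$, gives
  \begin{equation}\label{push}
    \langle\sigma(\tau)^{n-1}\rangle_F=\theta M_1(B).
  \end{equation}
  By the Gauss--Green theorem,
  \begin{equation}\label{gauss}
    \int_{\partial^*F}b(\tau)\,\nu\cdot\xi\,d\HH
    =\int_\RR(b\circ\tau)'A\,dt
    =\omega_n\big\langle(1-\sigma(\tau)^{n-1})\,w^{n-1}\big\rangle_F .
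  \end{equation}
  To justify the first equality, approximate $(b\circ\tau)'$ in
  $L^1(\RR)$ by continuous functions with compact support. The
  primitives converge uniformly, and $A$ is bounded.

  We now use \eqref{support} with $s=\nu\cdot\xi$, then \eqref{coarea}
  with $f=a(\tau)\ge0$, and then \eqref{gauss}. Writing $\sigma$ for
  $\sigma(\tau)$, we obtain
  \begin{align*}
    \frac1{\omega_n}\int_{\partial^*F}\phi(\nu\cdot\xi)\,d\HH
    &\ge\Big\langle\Big(1-\frac{\sigma^{n-1}}n\Big)\frac{n-1}{w}
      +(1-\sigma^{n-1})\,w^{n-1}\Big\rangle_F\\
    &=\Big\langle\Big(1-\frac{\sigma^{n-1}}n\Big)
      \Big(\frac{n-1}w+w^{n-1}\Big)-\theta\rho^{n-1}\Big\rangle_F\\
    &\ge n-\theta M_1(B)-\theta\langle\rho^{n-1}\rangle_F .
  \end{align*}
  The last line uses $(n-1)/w+w^{n-1}\ge n$ and \eqref{push}. The number
  $\bar\phi:=\Av\phi(\nu\cdot\xi)$ does not depend on the unit vector
  $\nu$. Averaging over $\xi$ and using Lemma \ref{l:BP}, we arrive at
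  \begin{equation}\label{calib}
    n\bar\phi\,\big(1+D(F)\big)+\theta^2M_1(F)\ge n-\theta M_1(B).
  \end{equation}

  For $F=B$ the sections are balls, $w=1$, and $\tau=\nu\cdot\xi$ on
  $\partial B$. So every step is an equality, and
  $n\bar\phi=n-(\theta+\theta^2)M_1(B)$, that is,
  $\bar\phi=\theta^2C_n$. Subtracting this case of equality from
  \eqref{calib} gives $n\bar\phi D(F)\ge\theta^2\Delta_1(F)$.
\end{proof}

\begin{lem}[Bounds on the constants]\label{l:const}
  We have $C_2=4-8/\pi<1.4536$, $C_3=\frac54$, and $C_n<\frac65$ for
  $n\ge4$. If $\alpha\le\frac16$, then $\eps_c\ge2\ln2$ and
  \begin{equation}\label{ratio}
    C_2\,\eps_c\le2.561\,e^{-\alpha/4}\quad(n=2),\qquad
    C_n\,\eps_c\le2.04\quad(n\ge3).
  \end{equation}
\end{lem}

\begin{proof}
  By \eqref{MB}, $M_1(B)$ equals $\frac{16}{3\pi}$, $\frac65$ and
  $\frac{1024}{315\pi}>1$ for $n=2,3,4$. This gives $C_2$, $C_3$ and
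  $C_4<1+\frac7{36}$. For $n=5$ we have $M_1(B)\ge\sqrt{0.7}$, so
  $C_5<1.19$. For $n\ge6$ we have $M_1(B)>0.7$, so
  \[
    C_n\le1+\frac{11}5\left(\frac{0.3}n+\frac1{n(n-1)}\right)
    \le1+\frac{11}{60}.
  \]

  Let $\alpha\le\frac16$. Then
  $\lambda\ge2n(2^{1/n}-1)\ge2\ln2\,(1+\frac{\ln2}{2n})$, while
  $M_\alpha(B)\le\frac n{n-\alpha}\le1+\frac1{5n}$. Hence
  $\eps_c\ge2\ln2$. For $n=2$, $n=3$ and $n\ge4$, respectively,
  $\lambda$ is at most $1.7617$, $1.624$ and $1.56$. In the same three
  cases $M_\alpha(B)$ is at least $e^{\alpha/4}$, $1$ and $2^{-1/12}$,
  by Lemma \ref{l:ball}. These bounds give \eqref{ratio}.
\end{proof}

\section{Spread of minimizers}\label{sec:spread}

In this section and the next we assume that
\begin{equation}\label{standing}
  0<\alpha\le\tfrac16,\qquad\eps\ge\eps_c,\qquad
  \Omega\text{ is a minimizer of }E_\eps .
\end{equation}
We abbreviate $G:=G_\Omega$, $h:=1-G$ and
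$\langle\cdot\rangle:=\langle\cdot\rangle_\Omega$. The following lemma
says that once a small fraction of the pairs of points lie within some
distance, few pairs can be much farther apart.

\begin{lem}[Decay of the distance distribution]\label{l:tail}
  Let $r_1\ge1$ and $\frac14r_1^{-5/6}\le\eta<h(r_1)$. Then
  \begin{equation}\label{tail}
    \int_{r_1}^\infty r^{-1/6}G(r)\,dr
    \le\log_2\frac{1-\eta}{1-\eta-G(r_1)} .
  \end{equation}
\end{lem}

\begin{proof}
  Fix $x$. For almost every $r$, the perimeters of $\Omega\cap B_r(x)$
  and $\Omega\setminus B_r(x)$ add up to
  $P(\Omega)+2\HH(\Omega\cap\partial B_r(x))$. So \eqref{subadd} gives
  \[
    \frac{\HH(\Omega\cap\partial B_r(x))}{\omega_n}
    \ge\frac{\eps}{\omega_n^2}\int_{\Omega\cap B_r(x)}
    \int_{\Omega\setminus B_r(x)}\frac{dz\,dy}{|y-z|^\alpha}.
  \]
  Taking the mean over $x\in\Omega$, we find for almost every $r$ that
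  \begin{equation}\label{cut}
    h'(r)\ge\eps\big\langle|y-z|^{-\alpha}
    \mathbf 1_{\{|x-y|<r<|x-z|\}}\big\rangle
    \ge\eps\big\langle|x-z|^{-\alpha}
    \mathbf 1_{\{|x-y|<r<|x-z|\}}\big\rangle .
  \end{equation}
  To see the second inequality, symmetrize in $x$ and $y$. The
  difference of the two means becomes
  \[
    \frac12\Big\langle\mathbf 1_{\{|x-y|<r\}}
    \big(|y-z|^{-\alpha}-|x-z|^{-\alpha}\big)
    \big(\mathbf 1_{\{|x-z|>r\}}-\mathbf 1_{\{|y-z|>r\}}\big)\Big\rangle,
  \]
  and here the integrand is nonnegative.

  If $|x-y|<r<|x-z|$, the same inequalities hold with $r$ replaced by
  any $s\in(r,|x-z|)$, and
  $r^\alpha+\alpha\int_r^{|x-z|}s^{\alpha-1}ds=|x-z|^\alpha$. Thus
  \eqref{cut} implies
  \begin{equation}\label{cut2}
    r^\alpha h'(r)+\alpha\int_r^\infty s^{\alpha-1}h'(s)\,ds\ge\eps U(r),
    \qquad U(r):=\big\langle\mathbf 1_{\{|x-y|<r<|x-z|\}}\big\rangle .
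  \end{equation}
  We bound $U$ by changing one point at a time, as in the Efron--Stein
  inequality. If $|x-y|<r<|z-z'|$ and $|x-z|\ne r$, then either
  $|x-y|<r<|x-z|$ or $|z-x|<r<|z-z'|$. Taking the mean over the four
  points gives $hG\le2U$.

  The second term in \eqref{cut2} is at most
  $\alpha r^{\alpha-1}G(r)$. Since $\eps\ge2\ln2$ and $6\ln2>4$, we
  conclude that for almost every $r\ge r_1$
  \[
    h'\ge G\left(\frac\eps2\,r^{-\alpha}h-\frac\alpha r\right)
    \ge G\left((\ln 2)\,r^{-1/6}h-\frac1{6r}\right)
    \ge(\ln2)\,r^{-1/6}G\,(h-\eta).
  \]
  Divide by $h-\eta>0$ and integrate over $(r_1,\infty)$.
\end{proof}

Combining this with Lemma \ref{l:rough}, we now show that $\Omega$ has
less perimeter and more non-local energy than two distant equal balls,
however large $\eps$ is.

\begin{prop}[A priori bounds]\label{p:apriori}
  Under \eqref{standing} we have
  \begin{equation}\label{apriori}
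    M_\alpha(\Omega)>2^{-1+\alpha/n}M_\alpha(B),\qquad
    1+D(\Omega)<2^{1/n}.
  \end{equation}
  If $n\ge3$, then also $G(6)\le0.85$.
\end{prop}

\begin{proof}
  Let $k$ be the least positive integer with
  $k^{-1+\alpha/n}M_\alpha(B)<M_\alpha(\Omega)$. Then $k\ge2$ by
  \eqref{layer}, and $1+D(\Omega)<k^{1/n}$ by \eqref{kballs}. So
  \eqref{apriori} follows if $k=2$.

  For $s\le r$ we have $h(s)\le\min\{s^n,h(r)\}$, and for $s>r$ we have
  $h(s)\le1$. Inserting these bounds in \eqref{layer} gives
  $M_1(\Omega)\le h(r)^\theta/\theta+(1-h(r))/r$. Together with Lemma
  \ref{l:rough} this yields
  \begin{equation}\label{seed}
    \big(kh(r)\big)^\theta+\theta k^\theta\,\frac{1-h(r)}r\ge e^{-1/2}
    >0.606\qquad\text{for all }r>0 .
  \end{equation}

  Suppose that $k\ge3$, and take $r_1:=(3k)^{6/5}>4.65\,k$. Then
  \eqref{seed} gives $(kh(r_1))^\theta>0.39$. As $\theta\ge\frac12$, it
  follows that $kh(r_1)>0.15$. We apply Lemma \ref{l:tail} with
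  $\eta=\frac1{12k}$, for which $h(r_1)-\eta>\frac1{15k}$, and get
  \[
    \langle|x-y|^{5/6}\rangle=\frac56\int_0^\infty r^{-1/6}G\,dr
    \le3k+\frac56\log_2(15k)\le4.6\,k .
  \]
  By Jensen's inequality, the minimality of $k$ and \eqref{MB},
  \[
    (4.6\,k)^{-1/5}\le M_\alpha(\Omega)
    \le(k-1)^{-1+\alpha/n}M_\alpha(B)\le\tfrac{12}{11}(k-1)^{-11/12}.
  \]
  For $k=3$ the left-hand side exceeds $0.59$ and the right-hand side is
  less than $0.58$. The ratio of the left to the right side increases
  with $k$. This contradiction shows that $k=2$.

  Finally, let $n\ge3$, and take $k=2$ and $r=6$ in \eqref{seed}. The
  left-hand side increases with $h(6)$. For $h(6)=0.15$ it equals
  $0.3^\theta+\frac{0.85}6\,\theta2^\theta$. This function is convex in
  $\theta$, and it is less than $0.6$ at $\theta=\frac23$ and at
  $\theta=1$. Hence $h(6)>0.15$.
\end{proof}

\section{Shape of minimizers}\label{sec:shape}

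We now transfer Proposition \ref{p:deficit} from the exponent $1$ to the
exponent $\alpha$. One more fact about the ball is needed.

\begin{lem}[Distances in the ball]\label{l:half}
  If $S\subset B\times B$ has measure at least $\frac12\omega_n^2$, then
  the mean of $|x-y|$ over $S$ is at most $\frac32$.
\end{lem}

\begin{proof}
  Put $t:=2/\sqrt{n+2}$. On $B\times B$ the function
  $Z:=|x-y|^2=|x|^2+|y|^2-2x\cdot y$ has mean $2-t^2$. Its three terms
  are uncorrelated, so its variance is
  \[
    \frac{8n}{(n+2)^2(n+4)}+\frac{4n}{(n+2)^2}
    =\frac{4n(n+6)}{(n+2)^2(n+4)}\le t^2 .
  \]
  Let $g:=|S|/\omega_n^2\ge\frac12$. The covariance of $Z$ and
  $\mathbf 1_S$ is at most $t\sqrt{g(1-g)}\le tg$. Hence the mean of $Z$
  over $S$ is at most $2-t^2+t\le\frac94$.
\end{proof}

\begin{prop}[Comparison with the ball]\label{p:shape}
  Under \eqref{standing}, either $\Omega$ is a ball or
  $\eps_c\Delta_\alpha(\Omega)<nD(\Omega)$.
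\end{prop}

\begin{proof}
  If $G\equiv G_B$, then $\Delta_\alpha(\Omega)=0$, and the claim is the
  isoperimetric inequality. So assume that $G\not\equiv G_B$. By
  Proposition \ref{p:deficit} and \eqref{layer}, it is enough to prove
  that
  \[
    I:=C_n\eps_c\Delta_\alpha(\Omega)-\Delta_1(\Omega)
    =\int_0^\infty\psi\,(G-G_B)\,dr<0,\qquad
    \psi(r):=\frac{\alpha C_n\eps_c}{r^{1+\alpha}}-\frac1{r^2}.
  \]
  We will use the inequality
  \begin{equation}\label{mono}
    \alpha r^{-\alpha}\le\tfrac16r^{-1/6}\qquad\text{for }0<r\le e^6,
  \end{equation}
  which holds because its left-hand side is nondecreasing in
  $\alpha\in(0,\frac16]$.

  \medskip\noindent\emph{The case $n\ge3$.} Let
  $J(r):=r^{-1}-2.04\,r^{-1/6}$. By \eqref{ratio} and \eqref{mono},
  \[
    \psi(r)\le J'(r)=0.34\,r^{-7/6}-r^{-2}\qquad\text{for }0<r\le e^6 .
  \]
  The derivative $J'$ is negative to the left of
  $r_0:=0.34^{-6/5}=3.649\ldots$ and positive to its right, and $J$ is
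  convex on $(0,2]$. To four decimals, the values of $J$ at $\frac32$,
  $2$, $r_0$ and $6$ are $-1.2400$, $-1.3174$, $-1.3701$ and $-1.3467$.
  Thus
  \begin{equation}\label{Jvalues}
    J(2)-J(r_0)>0.052,\qquad J(\tfrac32)-J(6)>0.106 .
  \end{equation}
  The function $r^{1/6}J'(r)$ attains its maximum $0.0204\ldots$ at
  $r=(11/2.04)^{6/5}$. For $r>e^6$ we have
  $r^{1/6}\psi(r)\le0.34\,r^{-5/6}<0.003$. Therefore
  \begin{equation}\label{psi}
    \psi(r)\le0.021\,r^{-1/6}\qquad\text{for all }r>0 .
  \end{equation}
  Put $g:=G(r_0)$. If $g=0$, then $G-G_B$ vanishes on $[r_0,\infty)$,
  and $I<0$ because $\psi<0$ on $(0,r_0)$.

  Suppose that $0<g\le\frac12$. We use Lemma \ref{l:tail} with $r_1=r_0$
  and $\eta=0.085$. The right-hand side of \eqref{tail} is a convex
  function of $G(r_1)$ that vanishes at zero, so
  \[
    \int_{r_0}^\infty r^{-1/6}G\,dr
    \le2g\log_2\frac{0.915}{0.415}\le2.3\,g .
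  \]
  On $(0,2)$ the integrand of $I$ is nonpositive, and on $(2,r_0)$ we
  have $G-G_B\ge g$. By \eqref{Jvalues} and \eqref{psi},
  \[
    I\le g\big(J(r_0)-J(2)\big)+0.021\cdot2.3\,g<0 .
  \]

  Suppose that $g>\frac12$. Choose $r_g\in[0,2)$ with $G_B(r_g)=g$, and
  let $S$ be the set of pairs in $B\times B$ with $|x-y|>r_g$. For
  $r<r_0$ we have
  \[
    G(r)-G_B(r)\ge\big(g-G_B(r)\big)_+
    =\omega_n^{-2}\,\big|S\cap\{|x-y|\le r\}\big| .
  \]
  Fubini's theorem, Jensen's inequality and Lemma \ref{l:half} now give
  \[
    \int_0^{r_0}\psi\,(G-G_B)\,dr
    \le\frac1{\omega_n^2}\iint_S\big(J(r_0)-J(|x-y|)\big)\,dx\,dy
    \le g\big(J(r_0)-J(\tfrac32)\big).
  \]
  On $(r_0,6)$ we have $G\le g$, so this interval contributes at most
  $g(J(6)-J(r_0))$ to $I$. By Proposition \ref{p:apriori},
  $G(6)\le0.85$. Hence Lemma \ref{l:tail} applies with $r_1=6$ and
  $\eta=0.057$, and by convexity as before
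  \[
    \int_6^\infty r^{-1/6}G\,dr
    \le\frac{G(6)}{0.85}\log_2\frac{0.943}{0.093}\le4G(6)\le4g .
  \]
  Adding the three contributions and using \eqref{Jvalues} and
  \eqref{psi}, we get
  \[
    I\le g\big(J(6)-J(\tfrac32)\big)+0.021\cdot4g<0 .
  \]

  \medskip\noindent\emph{The case $n=2$.} By Propositions \ref{p:diam}
  and \ref{p:apriori}, $G$ vanishes beyond $L:=\pi\sqrt2$. This time let
  $J(r):=r^{-1}-2.46\,r^{-1/6}$. We use \eqref{ratio}, and \eqref{mono}
  with $e^{1/4}r$ in place of $r$. Since $2.561\,e^{-1/24}<2.46$, they
  give $\psi\le J'$ on $(0,L]$. The derivative $J'$ changes sign once,
  from negative to positive, at $r_0:=0.41^{-6/5}\in(2,L)$. If
  $G(r_0)=0$, then $I<0$ as before. Otherwise the monotonicity of $G$
  gives
  \[
    I\le\int_2^LJ'G\,dr\le G(r_0)\big(J(L)-J(2)\big)<0,
  \]
  because $2.46\,(2^{-1/6}-L^{-1/6})<0.274<\frac12-\frac1L$.
\end{proof}

\section{Proof of the main Theorems}\label{sec:results}

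\begin{proof}[Proof of Theorem \ref{t:main}]
  By Proposition \ref{p:exist}, $E_{\eps_c}$ has a minimizer. By
  Proposition \ref{p:shape} and \eqref{diff}, a minimizer other than a
  ball would have more energy than $B$. This proves the theorem for
  $m=m_{c1}$. It also shows that
  \begin{equation}\label{sharp}
    \eps_c\Delta_\alpha(F)\le nD(F)\qquad\text{whenever }|F|=\omega_n .
  \end{equation}

  If $\eps<\eps_c$, then \eqref{diff} and \eqref{sharp} give
  $E_\eps(F)-E_\eps(B)\ge(1-\eps/\eps_c)\,nD(F)$. The right-hand side is
  positive unless $F$ is a ball.

  Let $\eps>\eps_c$, and suppose that $\Omega$ is a minimizer of
  $E_\eps$. By \eqref{sharp}, \eqref{apriori} and the definition of
  $\eps_c$,
  \begin{align*}
    E_\eps(\Omega)&=E_{\eps_c}(\Omega)+(\eps-\eps_c)M_\alpha(\Omega)\\
    &>E_{\eps_c}(B)+(\eps-\eps_c)\,2^{-1+\alpha/n}M_\alpha(B)
    =n2^{1/n}+\eps\,2^{-1+\alpha/n}M_\alpha(B).
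  \end{align*}
  This contradicts \eqref{kballs} with $k=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:second}]
  Let $F$ have finite perimeter and volume $\omega_n$. The function
  $K(r):=2^{1-\alpha}r^{-1}-r^{-\alpha}$ is nonnegative and
  nonincreasing on $(0,2]$, and nonpositive on $[2,\infty)$. Since
  $G_F\ge G_B$,
  \[
    \langle K(|x-y|)\rangle_F\le\langle K_+(|x-y|)\rangle_F
    \le\langle K_+(|x-y|)\rangle_B=\langle K(|x-y|)\rangle_B .
  \]
  With Proposition \ref{p:deficit} this gives
  \[
    \Delta_\alpha(F)\le2^{1-\alpha}\Delta_1(F)\le2^{1-\alpha}C_n\,nD(F).
  \]
  By \eqref{diff}, it remains to check that $2^{1-\alpha}C_n\eps<1$.

  By Lemma \ref{l:ball}, $M_\alpha(B)\ge1$ for $n=2$ and
  $M_\alpha(B)\ge2^{-\alpha/2}$ in general. As $\lambda$ decreases in
  $n$, we obtain
  \[
    2^{1-\alpha}\eps_c\le\frac{8(\sqrt2-1)}{2^{\alpha}(2-2^{\alpha/2})}
    \quad(n=2),\qquad
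    2^{1-\alpha}\eps_c\le
    \frac{12(2^{1/3}-1)}{2^{\alpha/2}(2-2^{\alpha/3})}\quad(n\ge3).
  \]
  Both denominators are log-concave in $\alpha$ and are at least $1$ at
  $\alpha=0$ and $\alpha=1$, hence on all of $[0,1]$. By Lemma
  \ref{l:const}, $2^{1-\alpha}C_n\eps_c$ is therefore less than $5$ for
  $n=2$ and less than $4$ for $n\ge3$. Finally, \eqref{eps} shows that
  $\eps/\eps_c\le m/m_{c1}$ when $\alpha\le1$ and $m\le m_{c1}$.
\end{proof}

\end{document}
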